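# The Escape Rate of Gradient Descent Dynamics in ReLU and Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chitour, Liao and Couillet proved that every gradient flow trajectory of a linear network with square loss is bounded, and left open the case of ReLU and Leaky ReLU activations. We determine how much of their bound survives. For each architecture and sample size there is a $\beta<1/2$ such that all trajectories are $O(t^\beta)$. Our main result is that no exponent below $1/2$ serves for all networks of a given depth. For every leak parameter $\alpha\in[0,1)$, every number $H\ge1$ of hidden layers and every $q\ge1$, we construct a fully connected network of hidden width $2q$ whose weights grow at the exact order $t^{q/(2q+H+1)}$, for an open set of training data and an open set of initial conditions. With one hidden layer, the inputs may be any sample in general position of sufficient size and dimension. With two or more, the output may be scalar.

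## 1. Introduction

Many convergence proofs for the training of neural networks assume that the weights stay bounded. The square loss is not coercive in the weights, so this assumption needs justification. For linear networks, Chitour, Liao and Couillet [2] supplied one. They used the conserved matrices $W_{l+1}^{\mathsf T}W_{l+1}-W_lW_l^{\mathsf T}$ to bound every trajectory, and deduced convergence to a critical point; see [1, 9] for extensions. For the activation $u\mapsto\max(u,\alpha u)$ with $0\le\alpha<1$, only the diagonal entries of these matrices are conserved [6]. The authors of [2] point out that they cannot conclude boundedness from this weaker invariance.

Several works suggest that it can fail. Lim, Michałek and Qi [11] gave six data points on which a two-output ReLU network has no optimal weights. They obtained an open set of such targets for the sigmoid and the hyperbolic tangent, but not for the ReLU. Le, Riccietti and Gribonval [10] studied the same obstruction in sparse networks. Gallon, Jentzen and Lindner [8] proved divergence of ReLU gradient flows for inputs distributed on an interval and a discontinuous target. Divergence also occurs in matrix completion [13], and Martinelli et al. [12] described channels to infinity along which neurons merge while their output weights diverge. More recently, [15] exhibited open sets of divergent initial conditions, with a $t^{1/3}$ law for a class of models built from analytic networks, and [5] proved convergence in direction for gradient trajectories of definable potentials.

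We ask a quantitative question: how fast can the weights of a ReLU or Leaky ReLU network grow on a finite sample? The decrease of the loss gives the bound $O(\sqrt t)$. One might expect much slower growth for generic data, or when $\alpha$ is close to $1$.

We show that neither restriction lowers the exponent. Each architecture obeys a bound $O(t^\beta)$ with $\beta<1/2$, but at every depth and for every $\alpha\in[0,1)$ the supremum of the exponents that occur is $1/2$. The upper bound is a short adaptation of a known gradient inequality at infinity [3]. The lower bound is the main contribution. We first show that the loss can have a stable minimum at a corner of codimension $q$ located at infinity, and we compute the rate at which the flow approaches it. We then build such corners from $q$ nested pairs of neurons.

A single pair of nearly cancelling neurons is a familiar mechanism [12], and our coordinates for nested clusters are modeled on those of Fulton and MacPherson [7]. To our knowledge, the result goes beyond the works above in that (i) it identifies the optimal universal growth exponent, and (ii) it gives two-sided rates on open sets of finite data, for every $\alpha\in[0,1)$ and every depth.

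*Structure of the paper.* Section 2 sets up the model, proves the upper bound and states the main theorem. Section 3 analyzes the dynamics near a corner at infinity. Section 4 constructs the corners, and Section 5 concludes.

*Notations.* Norms are Euclidean or Frobenius, and $e_j$ is the $j$-th standard basis vector. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constant $C$ may depend on the network, the data and the trajectory, but not on time.

## 2. System Model and Main Results

### 2.1. Problem Setup

Fix $\alpha\in[0,1)$ and let $\sigma(u)=\max(u,\alpha u)$ act entrywise. A network with $H$ hidden layers has $N=H+1$ weight matrices $W_l\in\mathbb R^{d_l\times d_{l-1}}$, where $d_0=d_x$ and $d_N=d_y$. Let $\mathcal X$ be the space of tuples $W=(W_1,\dots,W_N)$. For data $X=[x_1,\dots,x_m]$ and $Y=[y_1,\dots,y_m]$, set

$$
f_W(x)=W_N\,\sigma\big(W_H\cdots\sigma(W_1x)\big),\qquad L(W)=\frac12\sum_{i=1}^m\|y_i-f_W(x_i)\|^2 .
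$$

The excluded value $\alpha=1$ gives the linear networks of [2].

**Definition 2.1 (Gradient descent dynamics).** A *trajectory* is a locally absolutely continuous curve $W:[0,\infty)\to\mathcal X$ with $\dot W\in-\partial L(W)$ almost everywhere, where $\partial L$ is the Clarke subdifferential.

A trajectory starts from every point [9, Proposition 3]. Since $L$ is locally Lipschitz and semialgebraic, it satisfies the chain rule [4, Theorem 5.8]: along any absolutely continuous curve $V$, at almost every time, $(L\circ V)'=\langle g,V'\rangle$ for all $g\in\partial L(V)$. In particular, along a trajectory,

$$
\frac{d}{dt}L(W)=-\|\dot W\|^2 . \tag{1}
$$

Call $W$ *regular* if no hidden neuron has a zero pre-activation on a sample. Near a regular point, $L$ is a polynomial and the dynamics is the ordinary gradient flow.

Let $\mathcal G=(0,\infty)^{d_1+\dots+d_H}$. An element $\lambda\in\mathcal G$ acts on $\mathcal X$ by multiplying the incoming weights of each hidden neuron by the corresponding entry of $\lambda$, and dividing its outgoing weights by that entry. This linear action preserves $f_W$, the signs of the pre-activations, and the product of the weights along any input-output path.

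**Lemma 2.2 (Invariants and paths).** *Along a trajectory of regular points, every weight $w$ satisfies*

$$
|w|\lesssim 1+\pi(w)^{1/N},
$$

*where $\pi(w)$ is the largest absolute product along an input-output path through $w$.*

*Proof.* The gradient is orthogonal to the orbits of $\mathcal G$. Hence, at each hidden neuron, the squared norms of the incoming and outgoing weights differ by a constant. This is the invariance of [6]. If an incoming weight has a sufficiently large modulus $A$, some outgoing weight therefore has modulus $\gtrsim A$, and conversely. Applying this $H$ times, we extend any sufficiently large weight $w$ to a path whose $N$ weights all have modulus $\gtrsim|w|$. ∎

### 2.2. Growth Analysis

**Lemma 2.3.** *Let $\kappa>0$. Suppose that $E(t)=L(W(t))-L_*$ is positive along a trajectory, and that $\|\dot W\|\gtrsim E^{1+\kappa}$ for almost every large $t$. Then*

$$
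E(t)=O\big(t^{-1/(1+2\kappa)}\big),\qquad \|W(t)\|=O\big(t^{\kappa/(1+2\kappa)}\big).
$$

*Proof.* By (1), $\frac{d}{dt}E^{-1-2\kappa}\gtrsim1$ for large $t$, which gives the first estimate. For $t\le t'\le2t$, (1) and the Cauchy–Schwarz inequality give $\|W(t')-W(t)\|\le\sqrt{tE(t)}$. Summing over dyadic intervals gives the second. ∎

The next proof uses a nonsmooth version of the gradient inequality at infinity of [3]. We derive it by the usual curve selection argument, keeping track of the dependence on the data.

**Proposition 2.4 (Upper bound).** *For every $\alpha$ and all dimensions $m,d_0,\dots,d_N$, there is a $\beta<1/2$ such that every trajectory, for any data $(X,Y)$, satisfies $\|W(t)\|=O(t^\beta)$.*

*Proof.* Let $L_*=\lim L(W(t))$ and $E=L(W(t))-L_*$. If $E$ vanishes in finite time, then $W$ is eventually constant. Otherwise, for small $e>0$, define

$$
\varphi(e)=\inf\big\{(1+\|V\|)\|g\| : L(V)=L_*+e,\ g\in\partial L(V)\big\}.
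$$

By semialgebraic choice [14], we can select a pair $(V(e),g(e))$ that attains this infimum up to $e^2$ and is semialgebraic jointly in $(e,X,Y,L_*)$.

As a function of $e$, each coordinate of $V$ satisfies a nonzero polynomial equation whose degree is bounded independently of $(X,Y,L_*)$. The leading exponent of its Puiseux expansion at $0$ therefore has modulus at most a constant $\kappa_0$ independent of these parameters. Thus $\|V'(e)\|\le(\kappa_0+1)\|V(e)\|/e$ for small $e$. For almost every such $e$, the chain rule gives

$$
1=\langle g(e),V'(e)\rangle\le(\kappa_0+1)\,\frac{\varphi(e)+e^2}{e}.
$$

Since $\varphi$ is semialgebraic, $\varphi(e)\ge e/\kappa$ for all small $e$, with $\kappa=\kappa_0+2$.

Put $\rho=1+\|W\|$. For almost every large $t$ we have $\rho\|\dot W\|\ge E/\kappa$, so

$$
\frac{\dot\rho}{\rho}\le\frac{\|\dot W\|^2}{\rho\|\dot W\|}\le-\kappa\frac{\dot E}{E}.
$$

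Hence $\rho\lesssim E^{-\kappa}$ and $\|\dot W\|\gtrsim E^{1+\kappa}$. Lemma 2.3 gives the claim with $\beta=\kappa/(1+2\kappa)$. ∎

### 2.3. The Lower Bound

We say that $X$ is in *general position* if any $d_x$ of its columns are linearly independent.

**Theorem 2.5 (Exact escape rates).** *Let $\alpha\in[0,1)$ and let $H,q\ge1$ be integers. Set*

$$
n=2q,\qquad r=n(2n-3),\qquad \beta=\frac{q}{2q+H+1},
$$

*and let $d_x>r$. Consider either of the following settings.*

*(a) $H=1$, $d_1=d_y=n$, $m\ge2d_x+r-1$, and $X^*$ is any input matrix in general position.*

*(b) $H\ge2$, $d_1=d_2=n$, $d_3=\dots=d_{H+1}=1$, $m=r+(n+1)d_x$, and $X^*$ is the input matrix of Section 4.3.*

*There is a target $Y^*$ such that every $(X,Y)$ in a neighborhood of $(X^*,Y^*)$ admits a nonempty open set $\Omega\subset\mathcal X$ and a number $L_*$ with the following property. The trajectory from each point of $\Omega$ is unique, consists of regular points, and satisfies*

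$$
\|W(t)\|\asymp t^{\beta},\qquad L(W(t))-L_*\asymp t^{2\beta-1}\qquad(t\ge1).
$$

Letting $q\to\infty$ shows that the constant $1/2$ in Proposition 2.4 is optimal for each $H$ and each $\alpha$.

**Remark 1.** These networks satisfy the dimension conditions of [2], namely $m\ge d_x\ge d_y$ and $d_l\ge d_y$ for all $l$. The remaining assumptions of [2] hold for almost all data. Thus the convergence theorem [2, Proposition 1] has no analogue for any $\alpha\in[0,1)$, even after discarding null sets of data and initial conditions. The smallest cases of the theorem are a 3–2–2 network on seven samples, with growth $t^{1/4}$, and a 3–2–2–1 network on eleven samples, with growth $t^{1/5}$.

## 3. Study of Corners at Infinity

### 3.1. Corners and Their Basins

A *block* of $W$ is a row of $W_1$, a column of $W_N$, or a single entry of another weight matrix. Each element of $\mathcal G$ multiplies each block by a positive scalar.

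Let $p=\dim\mathcal X-\dim\mathcal G$. We use coordinates $z=(\xi,s)\in\mathbb R^{p-q}\times\mathbb R^q$ and put

$$
\delta_k=s_1s_2\cdots s_k .
$$

Inequalities on $s$ are understood entrywise.

**Definition 3.1 (Corner).** A *corner of order $q$* at $X^*$ consists of a smooth map $\widehat W(X,z)\in\mathcal X$, defined near $(X^*,0)$, and of *levels* $k(1),\dots,k(d_1)\in\{1,\dots,q\}$, at least one of which equals $q$. For $s>0$, let $\Psi(X,z)$ be obtained from $\widehat W(X,z)$ by dividing column $j$ of $\widehat W_2$ by $\delta_{k(j)}$, for every $j$. We require:

- **(C1)** No block of $\widehat W(X^*,0)$ is zero.
- **(C2)** For $s>0$, the point $\Psi(X,z)$ is regular for the inputs $X$.
- **(C3)** The output matrix $\Phi(X,z)=[f_{\Psi(X,z)}(x_i)]_{i\le m}$ extends smoothly to a neighborhood of $(X^*,0)$, and $\partial_z\Phi(X^*,0)$ is injective.

The weights thus have a pole at $s=0$, while the outputs do not. We now place the target slightly beyond the corner.

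By (C3), there is a matrix $V$ with $\langle V,\partial_{\xi_i}\Phi\rangle=0$ and $\langle V,\partial_{s_k}\Phi\rangle=1$ at $(X^*,0)$, for all $i,k$. Fix a small $\eta>0$, let $Y^*=\Phi(X^*,0)-\eta V$, and set

$$
\ell(z)=\tfrac12\|Y-\Phi(X,z)\|^2,\qquad\gamma_k=\partial_{s_k}\ell .
$$

For $(X,Y,z)=(X^*,Y^*,0)$, we have $\partial_\xi\ell=0$ and $\gamma_k=\eta$. The Hessian of $\ell$ there is $\partial_z\Phi^{\mathsf T}\partial_z\Phi+O(\eta)$, which is positive definite.

Choose a closed ball $B$ about $0$, of radius less than $1$, and a neighborhood $\mathcal D$ of $(X^*,Y^*)$ such that the following hold on $B$ for all $(X,Y)\in\mathcal D$:

- $\ell$ is strongly convex and $\gamma_k\ge\eta/2$ for all $k$;
- $\Phi(X,\cdot)$ is an injective immersion;
- no block of $\widehat W$ vanishes.

By the implicit function theorem, after shrinking $\mathcal D$, there is a point $z^\circ=(\xi^\circ,0)$ in the interior of $B$, depending on $(X,Y)$, with $\partial_\xi\ell(z^\circ)=0$.

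Fix $(X,Y)\in\mathcal D$ and drop $X$ from the notation. Put $L_*=\ell(z^\circ)$ and $E=\ell-L_*$. On $B\cap\{s\ge0\}$, Taylor's formula at $z^\circ$ and strong convexity give

$$
E\asymp\|\xi-\xi^\circ\|^2+\|s\| . \tag{2}
$$

We also have $\|\partial_\xi\ell(\xi,0)\|\asymp\|\xi-\xi^\circ\|$ and $\partial_\xi\ell(\xi,s)=\partial_\xi\ell(\xi,0)+O(\|s\|)$. Therefore

$$
E\asymp\|\partial_\xi\ell\|^2+\|s\| . \tag{3}
$$

By (2), we can choose $E_0>0$ smaller than the minimum of $E$ on $\partial B\cap\{s\ge0\}$. Define

$$
Z=\{z\in B: s>0,\ E(z)<E_0\},\qquad \Omega=\{\lambda\cdot\Psi(z):\lambda\in\mathcal G,\ z\in Z\}.
$$

The set $Z$ is open and nonempty.

**Lemma 3.2 (Trapping).** *The set $\Omega$ is open, and $(\lambda,z)\mapsto\lambda\cdot\Psi(z)$ is a diffeomorphism from $\mathcal G\times Z$ onto $\Omega$. A trajectory that starts in $\Omega$ stays in $\Omega$.*

*Proof.* The output matrix of $\lambda\cdot\Psi(z)$ is $\Phi(z)$, which determines $z$. Since all blocks are nonzero, the weights then determine $\lambda$, one layer at a time. The same reasoning applies to tangent vectors. The map is thus an injective immersion between manifolds of equal dimension, which proves the first assertion.

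Let $W=\lambda\cdot\Psi(z)\in\Omega$. The largest absolute path product through neuron $j$ of the first hidden layer is $\asymp1/\delta_{k(j)}$. Taking a neuron of level $q$ gives

$$
\|W\|^N\gtrsim1/\delta_q . \tag{4}
$$

Suppose that a trajectory first leaves $\Omega$ at a finite time $T$. It is bounded on $[0,T)$, so (4) keeps every $s_k$ away from zero. Since $E$ decreases, $z(t)$ stays in a compact subset of $Z$.

The blocks of $\Psi(z(t))$ are bounded away from zero, and those of $W(t)$ are bounded. Reading the layers from the input therefore bounds the entries of $\lambda(t)$ above. Reading them from the output bounds those entries away from zero. Hence $W(T)\in\Omega$, a contradiction. ∎

By (C2), these trajectories solve a smooth differential equation, and so they are unique.

### 3.2. Analysis of the Escape Rate

**Proposition 3.3.** *Every trajectory in $\Omega$ satisfies, for $t\ge1$,*

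$$
\|W(t)\|\asymp t^{q/(2q+N)},\qquad L(W(t))-L_*\asymp t^{-N/(2q+N)}.
$$

*Proof.* Write $W=\lambda\cdot\Psi(z)$, $\rho=\|W\|$ and $G=\|\nabla L(W)\|$.

*Step 1: sizes of the weights.* Lemma 2.2 and (4) give

$$
\rho^N\asymp1/\delta_q . \tag{5}
$$

If $k<q$, the same lemma bounds the outgoing weights of a neuron of level $k$ by a constant times

$$
\delta_k^{-1/N}\le s_q^{1/N}\delta_q^{-1/N}\lesssim\rho\,E^{1/N}. \tag{6}
$$

*Step 2: gradient inequalities.* For any vector field $D$ in the variable $z$, the identity $\ell(z)=L(\lambda\cdot\Psi(z))$ gives

$$
|D\ell|\le G\,\|\lambda\cdot D\Psi\| .
$$

For $D=\partial_{\xi_i}$, each block of $D\Psi$ has norm at most a constant times that of the corresponding block of $\Psi$. This comparison is unchanged by $\lambda$, so $\|\lambda\cdot D\Psi\|\lesssim\rho$.

Next take

$$
D_k=s_k\partial_{s_k}-s_{k+1}\partial_{s_{k+1}}\quad(k<q),\qquad D_q=s_q\partial_{s_q}.
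$$

Then $D_k\delta_k=\delta_k$, $D_k\delta_l=0$ for $l\ne k$, and $D_k\widehat W=O(\|s\|)$. Thus $\|\lambda\cdot D_k\Psi\|$ is at most $O(\|s\|\rho)$ plus the norm of the outgoing weights of level $k$. Using (2) and (6), we obtain

$$
\|\partial_\xi\ell\|+s_q\lesssim\rho G,\qquad |\gamma_ks_k-\gamma_{k+1}s_{k+1}|\lesssim\rho G\,E^{1/N}\quad(k<q). \tag{7}
$$

Let $s_{\min}=\min_ks_k$. Since $\gamma_k\asymp1$, the second inequality gives $\|s\|\lesssim s_{\min}+\rho GE^{1/N}$. The first, together with (3) and $N\ge2$, gives $\|\partial_\xi\ell\|^2\lesssim\rho GE^{1/2}\lesssim\rho GE^{1/N}$. Inserting both estimates in (3) yields

$$
E\lesssim s_{\min}+\rho G\,E^{1/N}. \tag{8}
$$

As $s_{\min}\le s_q\lesssim\rho G$ and $E$ is bounded, it follows that

$$
E\lesssim\rho G . \tag{9}
$$

*Step 3: the loss determines the order of the norm.* Let $\chi=\rho E^{q/N}$. Since $\delta_q\le\|s\|^q\lesssim E^q$, (5) gives $\chi\gtrsim1$. We show that $\chi$ is also bounded above.

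By (5), $s_{\min}\le\delta_q^{1/q}\lesssim E\chi^{-N/q}$. So there is a constant $\chi_0$ such that, whenever $\chi\ge\chi_0$, the term $s_{\min}$ in (8) can be absorbed on the left. At such times $\rho G\gtrsim E^{1-1/N}$. Since $\dot E=-G^2\le0$, we then have

$$
\frac{d}{dt}\log\chi\le\frac G\rho=\frac{G^2}{\rho G}\lesssim-\frac{d}{dt}E^{1/N}.
$$

The right side has finite integral on $[0,\infty)$. Hence $\chi$ grows by at most a fixed factor on any interval where $\chi\ge\chi_0$. We conclude that

$$
\rho\asymp E^{-q/N}. \tag{10}
$$

*Step 4: integration.* By (9) and (10), $G\gtrsim E^{1+q/N}$. Lemma 2.3 with $\kappa=q/N$ gives both upper bounds. Through (10), the upper bound on $E$ gives the lower bound on $\rho$, and the upper bound on $\rho$ gives the lower bound on $E$. ∎

To prove Theorem 2.5, it remains to construct a corner of order $q$ in each of its two settings.

## 4. Construction of Corners of Arbitrary Order

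### 4.1. Nested Pairs of Neurons

Let $n=2q$ and $r=n(2n-3)$. Give neuron $j\in\{1,\dots,n\}$ the level $k(j)=\lceil j/2\rceil$ and the sign $\varepsilon_j=(-1)^{j+1}$.

Let $U=[u_1,\dots,u_n]$ range over the matrices near $I_n$ whose last row is $e_n^{\mathsf T}$ and which satisfy $U_{jj}=1$ for odd $j$. The pair $(U,s)$ has $n(n-1)$ free coordinates. Define

$$
P_n=u_n,\qquad P_j=u_n+\delta_{k(j)}u_j\quad(j<n),\qquad\widehat W_2=[\varepsilon_1P_1,\dots,\varepsilon_nP_n].
$$

The points $P_j$ form a nested cluster, in which the $k$-th pair lives at scale $\delta_k$. For $j<l$, the rescaled differences

$$
v_{jl}=\frac{P_j-P_l}{\delta_{k(j)}}=
\begin{cases}u_j-\dfrac{\delta_{k(l)}}{\delta_{k(j)}}\,u_l,&l<n,\\[2mm] u_j,&l=n,\end{cases}
$$

are polynomial in $(U,s)$.

We next describe pre-activations for which the poles cancel within a set of neurons. Let $S\subset\{1,\dots,n\}$ have largest element $l$. For $c\in\mathbb R^S$, define

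$$
\zeta^S_j(c)=c_j\quad(j\in S\setminus\{l\}),\qquad 
\zeta_l^S(c)=\delta_{k(l)}c_l-\sum_{j\in S\setminus\{l\}}\frac{\delta_{k(l)}}{\delta_{k(j)}}c_j .
$$

These functions are polynomial in $(c,s)$, and

$$
y_S(c):=\sum_{j\in S}\frac{\zeta_j^S(c)}{\delta_{k(j)}}P_j=c_lP_l+\sum_{j\in S\setminus\{l\}}c_jv_{jl} \tag{11}
$$

has no pole. If $n\in S$, this is simply $\sum_{j\in S}c_ju_j$.

Call $S$ *admissible* if it is a singleton, or if its two largest elements have opposite parity.

**Lemma 4.1 (Signs).** *If $S$ is admissible, there is a nonempty open cone $\mathcal C_S\subset\mathbb R^S$ of vectors with nonzero entries that has the following property. For $c$ near any given point of $\mathcal C_S$ and small $s>0$, we have $\varepsilon_j\zeta^S_j(c)>0$ for all $j\in S$. If $S=\{1,\dots,n\}$, this also holds at $s=0$.*

*Proof.* For a singleton, take the cone $\varepsilon_lc_l>0$. Otherwise, let $l'$ be the second largest element of $S$. Define $\mathcal C_S$ by $\varepsilon_jc_j>0$ for all $j\in S$, and $|c_j|<|c_{l'}|$ for $j<l'$.

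Only $\zeta_l^S$ needs checking. We have

$$
\zeta^S_l(c)=-\frac{\delta_{k(l)}}{\delta_{k(l')}}\Bigg(\sum_{\substack{j\in S\setminus\{l\}\\ k(j)=k(l')}}c_j+O(\|s\|)\Bigg).
$$

The sum has at most two terms and $c_{l'}$ dominates, so its sign is $\varepsilon_{l'}=-\varepsilon_l$. For the full set, $k(l)=k(l')$, so the ratio in front equals $1$. ∎

**Lemma 4.2 (The first two weight matrices).** *Let $d>r$, and let $x_1^*,\dots,x_r^*\in\mathbb R^d$ be linearly independent. Let $\omega\neq0$ be a linear form vanishing on them, and let $K$ be a compact subset of $\{\omega\ne0\}$.*

*There are matrices $\widehat W_1\in\mathbb R^{n\times d}$ and $\widehat W_2\in\mathbb R^{n\times n}$, smooth in $x_1,\dots,x_r$ and $z=(\xi,s)\in\mathbb R^{n(d+n-1)}$ near the base point $(x_1^*,\dots,x_r^*,0)$, with the properties below. For $s>0$, write*

$$
W_1=\widehat W_1,\quad W_2=\widehat W_2\operatorname{diag}\big(\delta_{k(j)}^{-1}\big),\quad M=W_2W_1,\quad F(x)=W_2\sigma(W_1x).
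$$

1. *At the base point, the rows of $\widehat W_1$ are nonzero and the columns of $\widehat W_2$ are $\pm e_n$.*
2. *For $s>0$, no entry of $W_1x_i$ vanishes for $i\le r$. For $x\in K$, all entries of $W_1x$ have the sign of $\omega(x)$.*
3. *The matrix $M$ and the vectors $F(x_1),\dots,F(x_r)$ extend smoothly to a neighborhood of the base point. At that point $M$ has rank $n$, and each $F(x_i)$ is nonzero.*
4. *Let a dot denote the derivative at the base point in a direction $\dot z\ne0$. If $\dot M=0$, then $\dot F(x_1),\dots,\dot F(x_r)$ are multiples of $e_n$, not all zero.*

*Proof.* We take $\widehat W_2$ as above.

*Activation patterns.* Consider the $2n-3$ sets

$$
\{l\}\quad(1\le l\le n-2),\qquad\{l-1,l\}\quad(2\le l\le n-1),\qquad\{1,\dots,n-1\}. \tag{12}
$$

Each is admissible. So is its complement, which either contains $n-1$ and $n$, or has largest elements $n-3$ and $n$, or equals $\{n\}$. Assign $n$ of the indices $i\le r$ to each set. Write $S_i$ for the set assigned to $i$, and $T_i$ for its complement.

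*Definition of $\widehat W_1$.* Complete $x_1^*,\dots,x_r^*$ to a basis by fixed vectors $b_{r+1},\dots,b_d$ with $\omega(b_i)=1$. Introduce variables $c^1,\dots,c^d\in\mathbb R^n$. With the convention that $\zeta^S$ and $y_S$ read only the coordinates in $S$, set

$$
(\widehat W_1x_i)_j=\begin{cases}\varepsilon_j\zeta_j^{S_i}(c^i),&j\in S_i,\\ \varepsilon_j\zeta_j^{T_i}(c^i),&j\in T_i,\end{cases}\quad(i\le r),
\qquad
(\widehat W_1b_i)_j=\varepsilon_j\zeta_j^{\{1,\dots,n\}}(c^i)\quad(i>r).
$$

For $i>r$, give all the $c^i$ the same base value $c^\circ\in\mathcal C_{\{1,\dots,n\}}$.

For $i\le r$, choose the base value of $c^i$ in the open cone $\mathcal C_{S_i}\times(-\mathcal C_{T_i})$. Make this choice generic, so that the $n$ vectors assigned to each set are linearly independent, and $c^i_l+\alpha c^i_n\ne0$ for $l=\max S_i$. Then multiply these $r$ base values by a small factor $\eta>0$.

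The coordinates $\xi$ are the deviations of the $c^i$ from their base values and the free entries of $U-I_n$. Together with $s$, they number $nd+n(n-1)$.

*Items 1 and 2.* At the base point, each row of $\widehat W_1$ is a fixed positive multiple of $\omega$ plus $O(\eta)$. For small $\eta$, this gives item 1 and the assertion about $K$. By Lemma 4.1, the entries of $W_1x_i$ are positive on $S_i$ and negative on $T_i$ when $s>0$.

*Item 3.* For a set $S$ in (12) with largest element $l$, let $\Gamma_S$ be the matrix whose $j$-th column is

$$
P_l\ \text{ if } j=l,\qquad v_{jl}\ \text{ if } j\in S\setminus\{l\},\qquad u_j\ \text{ if } j\notin S.
$$

By (11),

$$
Mx_i=\Gamma_{S_i}c^i,\qquad F(x_i)=y_{S_i}(c^i)+\alpha y_{T_i}(c^i)\quad(i\le r),\qquad Mb_i=Uc^i\quad(i>r). \tag{13}
$$

This gives the smooth extensions. The last coordinate of $F(x_i)$ is $c_l^i+\alpha c_n^i\neq0$.

At the base point, $\Gamma_S$ has rank $n-1$, with kernel spanned by $e_l-e_n$. Its range is $\nu_S^\perp$, where

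$$
\nu_S=\begin{cases}e_{l-1}+e_l,&S=\{l-1,l\}\text{ with } l\text{ even},\\ e_l,&\text{otherwise.}\end{cases}
$$

The set $\{1\}$ occurs in (12) for every $n$. So the range of $M$ contains $e_1^\perp$. It also contains $c^\circ\notin e_1^\perp$, and hence $M$ has rank $n$.

*Item 4.* Suppose that $\dot M=0$. By (13),

$$
\dot\Gamma_{S_i}c^i+\Gamma_{S_i}\dot c^i=0\qquad(i\le r). \tag{14}
$$

Multiply by $\nu_{S_i}^{\mathsf T}$ and use the independence of the $n$ base values assigned to each set. This gives $\nu_S^{\mathsf T}\dot\Gamma_S=0$ for every $S$ in (12). We read these equations column by column to show that $\dot U=0$ and $\dot s=0$.

A singleton $S=\{l\}$ gives $\dot U_{lj}=0$ for $j\ne l$. For $l=1$, the first column also gives $\dot U_{1n}+\dot s_1=0$, so $\dot s_1=0$. With the normalization of $U$, this settles the case $n=2$. For $n\ge4$, the off-diagonal entries in the first $n-2$ rows of $\dot U$ vanish, and we continue as follows.

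- Let $S=\{l-1,l\}$ with $l$ even. Column $l-1$ of $\Gamma_S$ is $u_{l-1}-u_l$, which gives $\dot U_{ll}=\dot U_{l-1,l-1}=0$. So the first $n-2$ rows of $\dot U$ vanish.
- Let $S=\{l-1,l\}$ with $l=2k-1$ and $2\le k\le q$. Column $l-1$ is $u_{l-1}-s_ku_l$, which gives $\dot U_{l,l-1}=\dot s_k$. So $\dot s_k=0$ for $k<q$, and $\dot U_{n-1,n-2}=\dot s_q$.
- For $S=\{n-2,n-1\}$, the columns outside $S$ give $\dot U_{n-1,j}=0$ for $j\notin S$.
- For $S=\{1,\dots,n-1\}$, column $n-3$ is $u_{n-3}-s_qu_{n-1}$, which gives $\dot s_q=\dot U_{n-1,n-3}=0$.

Since $U_{n-1,n-1}$ and the last row of $U$ are fixed, $\dot U=0$ and $\dot s=0$.

Now (13) gives $\dot c^i=0$ for $i>r$. For $i\le r$, (14) gives $\dot c^i=\theta_i(e_l-e_n)$, where $l=\max S_i$. The scalars $\theta_i$ are not all zero, because $\dot z\ne0$. Finally, $P_l=P_n=e_n$ at the base point, so

$$
\dot F(x_i)=(1-\alpha)\,\theta_i\,e_n .
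$$

As $\alpha\ne1$, this proves item 4. ∎

### 4.2. Proof of Theorem 2.5 in the Case $H=1$

Let $d=d_x$. Since $X^*$ is in general position and $r<d$, there is a linear form $\omega$ that vanishes on its first $r$ columns and on no other column. At least $2d-1$ columns remain. Replacing $\omega$ by $-\omega$ if necessary, we may assume that it is positive on at least $d$ of them.

Apply Lemma 4.2, with $K$ a union of small closed balls about $x_{r+1}^*,\dots,x_m^*$. The number of coordinates is $nd+n^2-n=p$. Items 1 and 2 give (C1) and (C2).

For $i>r$, the output at $x_i$ is $Mx_i$ or $\alpha Mx_i$, according to the sign of $\omega(x_i)$. Thus $\Phi$ extends smoothly by item 3. If $\dot\Phi=0$, then $\dot M$ vanishes on $d$ linearly independent samples, so $\dot M=0$. Also $\dot F(x_i)=0$ for all $i\le r$, so item 4 forces $\dot z=0$.

This proves (C3), and Section 3 gives the conclusion. ∎

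**Remark 2.** In this example the linear invariant $C_1=W_2^{\mathsf T}W_2-W_1W_1^{\mathsf T}$ grows as fast as the weights allow. Indeed,

$$
\|W_2W_1\|^2=\|W_1W_1^{\mathsf T}\|^2+\operatorname{tr}(C_1W_1W_1^{\mathsf T}).
$$

The left side is bounded, and $\|W_1\|\asymp\|W\|$ for large $t$ because $\|W_2\|^2-\|W_1\|^2$ is constant. Hence $\|C_1\|\asymp\|W\|^2$ for large $t$, although the diagonal of $C_1$ is constant. The loss of control over the off-diagonal entries, raised as a possibility in [2], does occur.

### 4.3. Proof of Theorem 2.5 in the Case $H\ge2$

By item 4 of Lemma 4.2, we do not need to observe all of $F(x_i)$. It is enough to recover $M$ and, for each $i\le r$, one linear measurement of $F(x_i)$ that does not vanish on $e_n$. A second hidden layer lets a scalar output do both.

Let $d=d_x$. Choose any $x_1^*,\dots,x_r^*$ and $\omega$ as in Lemma 4.2, and let $K\subset\{\omega>0\}$ be a closed ball. Then $F(x)=Mx$ on $K$. Write $M^*$ and $F_i^*$ for the base values of $M$ and $F(x_i)$.

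*The second hidden layer.* Since $M^*$ is onto and $n\ge2$, there is an interior point $x^\circ$ of $K$ such that $M^*x^\circ$ lies on none of the lines spanned by $e_n,F_1^*,\dots,F_r^*$. Choose a row vector $R_0$ that vanishes on $M^*x^\circ$ and on none of these $r+1$ vectors. Then choose a vector $v$ and a row vector $R'$ with

$$
R_0M^*v=1,\qquad R'M^*x^\circ=1,\qquad R'M^*v=0.
$$

For small $\tau>0$, let $R$ be the matrix with rows

$$
R_k=R_0-k\tau R'\quad(1\le k<n),\qquad R_n=n\tau R'-R_0,
$$

and consider the points $\bar x_j=x^\circ+(j+\frac12)\tau v$, for $0\le j\le n$, in the interior of $K$.

We have $R_kM^*\bar x_j=(j+\frac12-k)\tau$ for $k<n$, and $R_nM^*\bar x_j=(n-j-\frac12)\tau$. Also $R_k$ is close to $R_0$ for $k<n$, and $R_n$ is close to $-R_0$. Consequently:

- $Re_n$ has no zero entry;
- each vector $RF_i^*$ or $RM^*\bar x_j$ has no zero entry and at least one positive entry;
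- the signs of $RM^*\bar x_{j-1}$ and $RM^*\bar x_j$ differ exactly in coordinate $j$.

These conditions are open, so we may perturb $R$ to make it invertible.

*The samples.* Near each $\bar x_j$, choose $d$ linearly independent interior points of $K$ at which $RM^*x$ has the same signs as at $\bar x_j$. Let $X^*$ consist of $x_1^*,\dots,x_r^*$ and these $n+1$ groups.

*The remaining layers.* Choose $a\in(0,\infty)^n$ such that, at the base point,

$$
h_i:=a^{\mathsf T}\sigma\big(RF(x_i)\big)\ne0\quad(i\le m),\qquad
\sum_{k=1}^na_k\,\sigma'(R_kF_i^*)\,R_ke_n\ne0\quad(i\le r). \tag{15}
$$

Each expression is a nonzero linear form in $a$, so this is possible. If $\alpha=0$, all the $h_i$ are positive. With $R$ and $a$ fixed, we claim that

$$
\big(\widehat W_1,\ R\widehat W_2,\ a^{\mathsf T},\ 1,\dots,1\big),
$$

with $H-2$ trailing ones, defines a corner of order $q$.

*Verification.* The number of coordinates is correct, since

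$$
p=(nd+n^2+n+H-2)-(2n+H-2)=n(d+n-1).
$$

At the base point the entries of $R\widehat W_2$ are $\pm R_ke_n\ne0$, so (C1) holds. Item 2 of Lemma 4.2, the choice of $R$ and (15) give (C2). Near the base point, the output at $x_i$ is a fixed nonzero multiple of $h_i$, which extends smoothly.

Suppose that $\dot\Phi=0$. On the group of samples near $\bar x_j$, we have $h_i=\Lambda_jx_i$, where

$$
\Lambda_j=\sum_{k=1}^na_k\,\sigma'(R_kM^*\bar x_j)\,R_kM .
$$

Each group spans $\mathbb R^d$, so $\dot\Lambda_j=0$. For $1\le j\le n$, it follows that

$$
0=\dot\Lambda_j-\dot\Lambda_{j-1}=\pm(1-\alpha)\,a_jR_j\dot M .
$$

Since $R$ is invertible, $\dot M=0$. If $\dot z\ne0$, item 4 of Lemma 4.2 gives an index $i\le r$ for which $\dot F(x_i)$ is a nonzero multiple of $e_n$. The second condition in (15) then gives $\dot h_i\ne0$, a contradiction.

This proves (C3), and Section 3 gives the conclusion. ∎

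## 5. Conclusion

The boundedness theorem of [2] depends on exact linearity of the activation. For every $\alpha\in[0,1)$ and every depth, the best growth exponent valid across widths and sample sizes is $1/2$, although no single network attains it. Exponents arbitrarily close to $1/2$ occur on open sets of data and initial conditions, along trajectories whose activation patterns never change.

We have not estimated the size of these open sets, so the theorem does not say how likely escape is under a standard random initialization. For one hidden layer, our output dimension grows with $q$, and the construction does not address a single output. It would also be of interest to find the exact worst-case exponent for a given width, and to determine how far a discrete algorithm with a fixed step size follows these trajectories.
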